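# Publishing the Trajectory of an Online Learner with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kothari and Thakurta make an online learner private by running it unchanged and perturbing its iterates. Over $T$ rounds, the published model differs from the true one by about $\sqrt T$ times the learner's sensitivity. Later work reduced the regret by changing the learner. We ask how closely the iterates of the *unchanged* learner can be published.

For implicit and projected gradient descent in $d$ dimensions, under $\rho$-concentrated privacy, the answer is $\Theta(\sqrt{d/\rho}\,\log T)$ times the sensitivity, as for a counter. The upper bound holds for every nonexpansive update rule. It is attained by running $\log T$ copies of the learner and restarting them from earlier outputs.

We then show that the standard designs cannot approach this rate, even in the plane. Gradient noise, with any correlation across rounds, has error $\Omega(\sqrt T)$. The best mechanism that sees only the true iterates has error $\Theta(T^{1/4})$. The best mechanism that perturbs and restarts $m$ copies of the learner on a fixed schedule has error $\tilde\Theta(T^{1/(4m+2)})$.

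## 1 Introduction

Many services update a model after every user interaction and expose it immediately. Consider a click predictor trained by online gradient descent. Its operator has chosen the step sizes and constraints, and has checked how the model responds to changes in traffic. The operator now wants to protect each click while continuing to publish *this* model, up to a small error, at every round. A regret bound does not provide this. Two learners with the same regret can behave very differently over any particular week.

The first general framework for private online convex programming (OCP), due to Jain, Kothari and Thakurta [JKT12], gives a guarantee of the desired kind. It keeps the noiseless iterate $x_t$, publishes a perturbed point $\hat x_t$, and bounds regret through $\sum_t\|\hat x_t-x_t\|$. The framework was applied to Implicit Gradient Descent (IGD) and Generalized Infinitesimal Gradient Ascent (GIGA). However, the perturbation is about $\sqrt T$ times the sensitivity of $x_t$.

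In this paper we determine the smallest possible value of this factor. For linear costs without constraints, the iterates are partial sums, and the binary tree mechanism gives $\log T$. For general convex costs there are two evident ways to use the tree, and both fail. If we sum the true steps $x_{t+1}-x_t$, then one cost function affects all later summands. If we feed the noisy sums back to the learner, then the nonlinear update turns noise that should have cancelled into drift.

Our mechanism applies the tree to the update maps themselves. Each output is obtained by replaying a dyadic block of updates from an earlier output. The mechanism and its analysis are short. Most of the paper is devoted to lower bounds, which explain why it has this form.

### 1.1 Related Work

Regret bounds for private OCP have improved greatly since [JKT12]; see [TS13, KMS+21, AKST23, AKLT24]. These algorithms linearize the costs at private iterates, or sample from Gibbs distributions. They do not guarantee closeness to the iterates of IGD or GIGA, and we do not claim to improve their worst-case regret.

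For closeness itself, the best general method we know republishes the iterate at regular intervals, as in [KNJ17, JRSS23]. This gives a factor $T^{1/3}$. Le Ny [LeN15] studies output perturbation for contracting nonlinear filters, and observes that input noise can bias such a filter.

The linear case is continual counting. The tree mechanism is due to [DNPR10, CSS11], and lower bounds appear in [HUU23, BDL26, HL26]. Counting mechanisms are used inside gradient descent as correlated gradient noise [KMS+21, KMC+23], and one motivation is that the noisy trajectory then stays nearer the noiseless one [P+25]. Theorem 7 shows that, in the worst case over convex costs, no correlation improves the dependence on $T$.

Restarting from a published model is not new. It is used in phased stochastic optimization [FKT20]. Closest to our construction, Watson et al. [WGRS22] train models on a hierarchy of blocks, regularizing each towards an earlier release. They bound the risk on recent and older data, and do not reproduce the trajectory of a given learner. Nonexpansiveness is a standard tool in stability and privacy analysis [HRS16, FMTT18]. Our lower bounds in Sections 3.5 and 4 are reconstruction arguments in the tradition of [DN03], and the second uses a Fourier basis, as in [DY08].

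### 1.2 Our Contributions

1. We give a mechanism, Replay, that follows any nonexpansive learner within $O(\sqrt{d/\rho}\,\log T)$ times its sensitivity. We apply it to IGD and GIGA, and show that it is optimal up to a constant factor (Section 3).
2. We determine the limit of the design of [JKT12]. For $d\ge2$, the optimal factor for mechanisms that see only the noiseless iterates is $\Theta(\sqrt{d/\rho}\,T^{1/4})$ (Section 4).
3. For mechanisms that perturb and restart $m$ copies of the learner, we determine the optimal exponent of $T$ for every $m$. In this class, polylogarithmic error requires $\Omega(\log T/\log\log T)$ copies (Section 5).
4. As an application, we publish a complete history of Elo ratings under pure privacy, with polylogarithmic error for every player (Section 6).

For fixed $d\ge 2$ and $\rho\le1/2$, the optimal errors are as follows.

| Class of mechanisms | Error divided by sensitivity |
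|---|---|
| Gradient noise, arbitrarily correlated | $\Theta(T^{1/2})$ |
| Any randomized function of the true iterates | $\Theta(T^{1/4})$ |
| One copy, with gradient and output noise | $\tilde\Theta(T^{1/6})$ |
| $m$ copies, for fixed $m$ | $\tilde\Theta(T^{1/(4m+2)})$ |
| All mechanisms | $\Theta(\log T)$ |

## 2 Preliminaries

### 2.1 Online Convex Programming

At round $t$ a learner holds a point $x_t$ in a closed convex set $\mathcal C\subseteq\mathbb R^d$. It receives a convex cost $f_t$ and updates its point. The initial point $x_1$ is public. We consider the two learners studied in [JKT12]:
$$\text{IGD: } x_{t+1}=\arg\min_{x\in\mathcal C}\ \tfrac12\|x-x_t\|^2+\eta_tf_t(x),\qquad \text{GIGA: } x_{t+1}=\Pi_{\mathcal C}\big(x_t-\eta_t\nabla f_t(x_t)\big).$$

More generally, a *system* consists of a public state $u_0$ and a rule that turns the cost $f_t$ into a map $P_t:\mathbb R^d\to\mathbb R^d$. Its *trajectory* on $F=\langle f_1,\dots,f_T\rangle$ is given by $u_t=P_t(u_{t-1})$.

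**Definition 1 (Tracking error).** A mechanism that outputs $y_t$ after receiving $f_t$ has tracking error
$$\mathcal E=\sup_F\ \max_{t\le T}\ \big(\mathbb E\|y_t-u_t\|^2\big)^{1/2}.$$

### 2.2 Differential Privacy

Two cost sequences are *neighbors* if they differ in one entry.

**Definition 2 ([DMNS06, BS16]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(F)\in S]\le e^\epsilon\Pr[\mathcal M(F')\in S]+\delta$ for all neighbors $F,F'$ and all events $S$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between $\mathcal M(F)$ and $\mathcal M(F')$ is at most $a\rho$.

Our upper bounds use $\rho$-zCDP, which implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-privacy. Our lower bounds assume only $(0,\tau)$-privacy, which says that neighbors give output laws within total variation distance $\tau$. This follows from $\rho$-zCDP with $\tau=\sqrt{\rho/2}$, and from $(\epsilon,\delta)$-privacy with $\tau=\epsilon+\delta$.

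We use composition of Gaussian mechanisms in the following form.

**Fact 1 ([BS16]).** Let a mechanism release $Y_j=\mu_j(F,Y_1,\dots,Y_{j-1})+Z_j$, with independent $Z_j\sim N(0,\sigma_j^2I)$. Suppose that for each pair of neighbors there are numbers $D_j$ that bound the norm of the change in $\mu_j$, for all values of the earlier releases, and that satisfy $\sum_jD_j^2/(2\sigma_j^2)\le\rho$. Then any function of the releases is $\rho$-zCDP.

### 2.3 Notation

Norms are Euclidean unless marked otherwise, $e_j$ is the $j$-th basis vector, and $c,C$ denote positive absolute constants. Throughout, $T\ge2$ and $\ell=\lfloor\log_2T\rfloor+1$.

For a closed proper convex function $h$, let $\operatorname{prox}_h(u)=\arg\min_v\frac12\|v-u\|^2+h(v)$. We use three standard facts [BC17]. First, $v=\operatorname{prox}_h(u)$ if and only if $u-v\in\partial h(v)$. Second, $P=\operatorname{prox}_h$ is *firmly nonexpansive*:
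$$\|P(u)-P(v)\|^2\le\langle P(u)-P(v),\,u-v\rangle.\tag{1}$$
Third, if $h$ is 1-Lipschitz, then $\operatorname{prox}_h(u)=u-\nabla\tilde h(u)$. Here the Moreau envelope $\tilde h$ is convex and 1-Lipschitz, and has a 1-Lipschitz gradient.

## 3 Differentially Private Tracking

Our framework applies to any system that satisfies two conditions.

- **Nonexpansiveness.** For every cost and all $u,v$,
$$\|P_t(u)-P_t(v)\|\le\|u-v\|.\tag{2}$$
- **Bounded influence.** If $P_t$ and $P_t'$ arise from two costs at round $t$, then for all $u$,
$$\|P_t(u)-P_t'(u)\|\le\lambda.\tag{3}$$

Thus changing one cost moves a run of the system by at most $\lambda$, wherever and whenever the run starts. The framework of [JKT12] uses this only for the run that starts at $u_0$.

> **Algorithm 1: Replay**
>
> **Input:** a system satisfying (2) and (3), costs $f_1,\dots,f_T$, and a privacy parameter $\rho$.
>
> Set $\sigma^2=\ell\lambda^2/(2\rho)$ and $z^0=\dots=z^{\ell-1}=u_0$. For $t=1,\dots,T$, let $2^\nu$ be the largest power of two dividing $t$, and do the following.
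>
> 1. **Update:** $z^j\leftarrow P_t(z^j)$ for every $j$.
> 2. **Noise addition:** output $y_t=z^\nu+Z_t$, with fresh $Z_t\sim N(0,\sigma^2I)$.
> 3. **Restart:** $z^j\leftarrow y_t$ for every $j\le\nu$.

Write $t^-=t-2^\nu$ and $y_0=u_0$. The copy used at round $t$ was last restarted at round $t^-$, so
$$y_t=P_t\circ\cdots\circ P_{t^-+1}(y_{t^-})+Z_t.\tag{4}$$

### 3.1 Privacy Analysis for Replay

**Theorem 1 (Replay Privacy).** *Algorithm 1 is $\rho$-zCDP.*

*Proof.* Let $F$ and $F'$ differ at round $i$, and fix the outputs before round $t$. By (4), the mean of $y_t$ changes only if $i\in(t^-,t]$. By (2) and (3), it then changes by at most $\lambda$. The intervals $(t^-,t]$ of a given length are disjoint, and there are $\ell$ lengths. So at most $\ell$ means change, and Fact 1 applies because $\ell\lambda^2/(2\sigma^2)=\rho$. ∎

### 3.2 Utility Analysis for Replay

The next theorem says that the error is never worse, in distribution, than it is for partial sums.

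**Theorem 2 (Replay Utility).** *Let $k(t)\le\ell$ be the number of ones in the binary expansion of $t$. Then $\|y_t-u_t\|$ is stochastically dominated by the norm of a $N(0,k(t)\sigma^2I)$ vector. Hence*
$$\mathcal E\le\lambda\ell\sqrt{d/(2\rho)},$$
*and with probability at least $1-\beta$,*
$$\max_t\|y_t-u_t\|\le\frac{\lambda\ell}{\sqrt{2\rho}}\Big(\sqrt d+\sqrt{2\ln(T/\beta)}\Big).$$
*These bounds hold even if each cost is chosen after seeing the earlier outputs.*

*Proof.* The composition in (4) maps $u_{t^-}$ to $u_t$. Thus $y_t-u_t=v+Z_t$, where $\|v\|\le\|y_{t^-}-u_{t^-}\|$ and $Z_t$ is independent of $v$.

For fixed $v$, the law of $\|v+Z_t\|$ is a scaled noncentral chi distribution. It depends only on $\|v\|$ and is stochastically increasing in $\|v\|$. By induction, $\|v\|$ is dominated by $\|Z'\|$, where $Z'\sim N(0,k(t^-)\sigma^2I)$ is independent of $Z_t$. So $\|v+Z_t\|$ is dominated by $\|Z'+Z_t\|$. Since $k(t)=k(t^-)+1$, this proves the first claim. The last claim follows from Gaussian concentration and a union bound. ∎

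### 3.3 Implicit Gradient Descent

With step sizes of order $1/t$, the sensitivity of IGD decays over time. We rescale the iterates so that our error decays with it.

**Lemma 1 (IGD Stability).** *Let the costs be convex and $L$-Lipschitz on $\mathcal C$. In each of the following cases, $u_t$ is the trajectory of a system satisfying (1), (2) and (3).*

*(a) The step is $\eta_t=\eta$, with $u_t=x_{t+1}$ and $\lambda=2\eta L$.*

*(b) The costs are $\alpha$-strongly convex and $\eta_t=1/(\alpha t)$, with $u_t=(t+1)x_{t+1}$ and $\lambda=2L/\alpha$.*

*Proof.* In case (a), $P_t=\operatorname{prox}_h$, where $h=\eta f_t$ on $\mathcal C$ and $h=\infty$ elsewhere.

In case (b), write $f_t=\frac\alpha2\|\cdot\|^2+g_t$ with $g_t$ convex. Substitute $x=v/(t+1)$ and $x_t=u/t$ in the IGD objective, and multiply by $t(t+1)$. Up to a term that does not depend on $v$, the result is $\frac12\|v-u\|^2+h(v)$, where
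$$h(v)=\frac{t+1}{\alpha}\,g_t\Big(\frac v{t+1}\Big)\quad\text{for }v\in(t+1)\mathcal C,$$
and $h=\infty$ elsewhere. So again $P_t=\operatorname{prox}_h$. This gives (1), and hence (2), in both cases.

Two costs give functions $h,h'$ whose difference is $\lambda$-Lipschitz on their common domain. Let $p=\operatorname{prox}_h(u)$ and $p'=\operatorname{prox}_{h'}(u)$. Adding the strong convexity inequalities of the two objectives gives
$$\|p-p'\|^2\le(h-h')(p')-(h-h')(p)\le\lambda\|p-p'\|,$$
which proves (3). ∎

To publish the iterates, we run Replay, undo the scaling, and project onto $\mathcal C$. Call the result $\hat x_{t+1}$, and put $\hat x_1=x_1$. Projection cannot increase the distance to $x_{t+1}$, so Theorems 1 and 2 give the following.

**Theorem 3 (Private IGD).** *The sequence $(\hat x_t)$ is $\rho$-zCDP. The root mean square of $\|\hat x_t-x_t\|$ is at most $\eta L\ell\sqrt{2d/\rho}$ in case (a), and at most $\frac{L\ell}{\alpha t}\sqrt{2d/\rho}$ in case (b). In particular, in case (b),*
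$$\mathbb E\sum_{t=1}^T\big|f_t(\hat x_t)-f_t(x_t)\big|\le\frac{L^2}{\alpha}\sqrt{\frac{2d}{\rho}}\;\ell\ln T.$$

The analysis of [JKT12] bounds the same sum by $\tilde O(\sqrt{dT})$. Because the sum has absolute values, any bound on the cost of IGD, over any set of rounds and against any comparator, transfers to $(\hat x_t)$ with this additive term.

### 3.4 Private GIGA

**Theorem 4 (Private GIGA).** *Let the costs be convex on $\mathbb R^d$, with $L_G$-Lipschitz gradients whose norms are at most $G$ on $\mathcal C$. Suppose that either $\eta_t=\eta\le1/L_G$, or the costs are $\alpha$-strongly convex and $\eta_t=1/(\alpha t+L_G)$. Then Replay yields a $\rho$-zCDP sequence in $\mathcal C$ with*
$$\big(\mathbb E\|\hat x_{t+1}-x_{t+1}\|^2\big)^{1/2}\le\eta_tG\ell\sqrt{2d/\rho}.$$

*Proof.* In the first case put $\alpha=0$. In both cases define $\eta_0$ by the same formula as $\eta_t$. Since $\eta_t\le1/L_G$, the map $x\mapsto x-\eta_t\nabla f_t(x)$ has Lipschitz constant at most $1-\alpha\eta_t=\eta_t/\eta_{t-1}$. Put $u_t=x_{t+1}/\eta_t$ and
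$$P_t(u)=\eta_t^{-1}\,\Pi_{\mathcal C}\big(x-\eta_t\nabla f_t(x)\big),\qquad\text{where }x=\Pi_{\mathcal C}(\eta_{t-1}u).$$
Then (2) holds, and (3) holds with $\lambda=2G$. Output $\hat x_{t+1}=\Pi_{\mathcal C}(\eta_ty_t)$ and apply Theorems 1 and 2. ∎

### 3.5 Optimality of Replay

We state all lower bounds for the *standard system*. In it, $u_0=0$ and $P_t=\operatorname{prox}_{f_t}$, where $f_t$ is any convex 1-Lipschitz function on $\mathbb R^d$. Here $\lambda=2$.

This system is IGD with unit steps. It is also GIGA with unit steps, run on the Moreau envelopes. It describes the strongly convex setting of [JKT12] as well. To see this, run IGD on the unit ball with $x_1=0$, $\eta_t=1/t$, and costs $\frac12\|x\|^2+f_t((t+1)x)/(t+1)$. Since $\|u_t\|\le t$, the proof of Lemma 1 shows that $x_{t+1}=u_t/(t+1)$.

**Lemma 2 (Reconstruction).** *Let $b$ be uniform on $\{\pm1\}^n$, and let $b^{(i)}$ be $b$ with its $i$-th sign flipped. Given $b$, let $Y$ have law $Q_b$ on a Euclidean space. Suppose that $\mathbb E_b\,\mathrm{TV}(Q_b,Q_{b^{(i)}})\le3/4$ for every $i$. Let $a_i$ and $\psi_i$ be vectors such that $\sum_i\langle v,\psi_i\rangle^2\le\|v\|^2$ for all $v$. Then*
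$$\mathbb E\Big\|Y-\sum_ib_ia_i\Big\|^2\ge\frac14\sum_i\langle a_i,\psi_i\rangle^2.$$

*Proof.* Fix $i$ and the signs other than $b_i$, and let $Q_+,Q_-$ be the two possible laws. Put $S=\langle Y-\sum_{j\ne i}b_ja_j,\psi_i\rangle$ and $\mu=\langle a_i,\psi_i\rangle$. Pointwise, $\frac12(S-\mu)^2+\frac12(S+\mu)^2\ge\mu^2$. Integrating against the measure $\min(Q_+,Q_-)$ gives
$$\mathbb E(S-b_i\mu)^2\ge\mu^2\big(1-\mathrm{TV}(Q_+,Q_-)\big).$$
Now average over the other signs and sum over $i$. ∎

The next bound uses only linear costs. It is a $d$-dimensional form of the known lower bound for counting [HUU23], and we include its short proof.

**Theorem 5 (General Lower Bound).** *Let $\tau\le1/2$ and $T\ge d/\tau$. Every $(0,\tau)$-private mechanism for the standard system has*
$$\mathcal E\ge\frac{\sqrt d}{72\,\tau}\ln\frac{\tau T}{d}.$$

*Proof.* Let $k=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$ and $n=\lfloor T/(dk)\rfloor\ge\tau T/d$. Form $n$ consecutive groups of $dk$ rounds. In group $i$, for each $j\le d$, present the cost $z\mapsto-b_{ij}z_j$ in $k$ rounds. Flipping $b_{ij}$ changes the output law by at most $k\tau\le1/2$.

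The list of states at the ends of the groups $s=1,\dots,n$ equals $\sum b_{ij}a_{ij}$, where $a_{ij}(s)=k\,\mathbf 1[s\ge i]\,e_j$. Take
$$\psi_{ij}(s)=\frac{e_j}{\pi(s-i+1/2)}.$$
The numbers $1/(\pi(r+\frac12))$, $r\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm i\,e^{-\mathrm i\theta/2}$ on $(0,2\pi)$. Their translates are therefore orthonormal in $\ell_2(\mathbb Z)$, so the $\psi_{ij}$ satisfy the hypothesis of Lemma 2.

For $i\le\lceil n/2\rceil$ we have $\langle a_{ij},\psi_{ij}\rangle\ge\frac k\pi\ln(n-i+2)\ge\frac k{2\pi}\ln n$. Hence $n\mathcal E^2\ge\frac14\cdot\frac{nd}2\cdot\big(\frac{k\ln n}{2\pi}\big)^2$, which gives the claim. ∎

Thus Replay is optimal up to a constant factor whenever $\rho\le1/2$ and $T\ge2d^2/\rho$.

## 4 Mechanisms That See Only the Iterates

Call a mechanism *passive* if its output law depends on $F$ only through the trajectory $(u_1,\dots,u_T)$. The mechanism of [JKT12] is passive. So is any variant of it that uses correlated noise or nonlinear processing of the iterates.

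We first show that firm nonexpansiveness improves $\sqrt T$ to $T^{1/4}$. The mechanism filters the trajectory, adds noise, and inverts the filter, as is done for linear systems in [LP14].

**Lemma 3 (Autoregressive Noise).** *Let a system satisfy (1) and (3). Put $a=1-T^{-1/2}$ and output $y_t=u_t+\xi_t$, where $\xi_0=0$ and $\xi_t=a\xi_{t-1}+Z_t$ for independent $Z_t\sim N(0,s^2I)$. The output is a function of one Gaussian release with sensitivity $\sqrt3\lambda$ and variance $s^2$. Moreover, $\mathbb E\|\xi_t\|^2\le ds^2\sqrt T$.*

*Proof.* The output is determined by the vector with entries $y_t-ay_{t-1}=u_t-au_{t-1}+Z_t$. Let $\Delta_t$ be the difference between the trajectories of two neighbors that differ at round $i$. Then $\Delta_t=0$ for $t<i$, and $\|\Delta_t\|\le\lambda$ for all $t$. For $t>i$, inequality (1) gives $\langle\Delta_t,\Delta_{t-1}\rangle\ge\|\Delta_t\|^2$. Therefore
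$$\|\Delta_t-a\Delta_{t-1}\|^2\le(1-a)^2\|\Delta_t\|^2+a^2\big(\|\Delta_{t-1}\|^2-\|\Delta_t\|^2\big).$$
Summing over $t>i$ and adding the term $t=i$ gives at most $3\lambda^2$. Finally, each coordinate of $\xi_t$ has variance at most $s^2/(1-a^2)\le s^2\sqrt T$. ∎

The matching lower bound rests on a geometric observation. In the plane, the difference of two neighboring trajectories can turn by $T^{-1/2}$ per round and still keep a constant fraction of its length. This leaves room for about $\sqrt T$ orthogonal signals.

**Theorem 6 (Passive Mechanisms).** *The standard system has a passive $\rho$-zCDP mechanism with $\mathcal E\le\sqrt{6d/\rho}\;T^{1/4}$. Conversely, let $d\ge2$, $\tau\le1/2$ and $\sqrt T\ge8d\tau^{-2}\ln T$. Then every passive $(0,\tau)$-private mechanism has*
$$\mathcal E\ge c\,\frac{\sqrt d}{\tau}\,T^{1/4}.$$

*Proof.* The upper bound follows from Lemma 3 with $s^2=3\lambda^2/(2\rho)$.

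For the lower bound, let $D=\lfloor d/2\rfloor$. We work in $\mathbb C^D\subseteq\mathbb R^d$, with the real inner product and complex basis $e_1,\dots,e_D$. Put
$$k=\Big\lfloor\frac1{2\tau}\Big\rfloor,\quad N=\Big\lfloor \frac T2\Big\rfloor,\quad J=\Big\lfloor\frac{\sqrt N}{2\pi}\Big\rfloor,\quad r=1-\frac1{2N},\quad\theta_j=\frac{2\pi j}N,\quad\zeta_j=re^{\mathrm i\theta_j}.$$
For $1\le j\le J$ we have $r\le\cos\theta_j$ and $|1-\zeta_j|\le2/\sqrt N$. Also $r^N\ge1/2$. The assumption on $T$ gives $JDk\le N$, $8k\le\sqrt N$ and $J\ge\sqrt N/(4\pi)$.

**The paths.** Among the first $T-N$ rounds, reserve $k$ rounds for each pair $(j,l)\in[J]\times[D]$. Give each reserved round a sign. In such a round the path moves by that sign times $e_l$, and in the other early rounds it stays still. Let $S_{jl}$ be the sum of the $k$ signs belonging to $(j,l)$. The path continues as
$$u_{T-N+s}=\sum_{j,l}S_{jl}\,\zeta_j^s\,e_l,\qquad0\le s\le N.$$
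Call a path *slow* if all its steps have length at most 1. A slow path is the trajectory of a sequence of linear costs, so the mechanism assigns it an output law.

**Slow paths that differ in one sign come from neighbors.** Let $u,u'$ be two such paths, with the differing sign belonging to $(j,l)$. In the early rounds we use linear costs, and these differ in exactly one round.

For $t=T-N+s$ with $s\ge1$, we have $\Delta_t=u_t-u_t'=\pm2\zeta_j^se_l$. Put $g=u_{t-1}-u_t$ and $g'=u'_{t-1}-u'_t$. Then
$$\langle g-g',\Delta_t\rangle=\langle\Delta_{t-1}-\Delta_t,\Delta_t\rangle=4r^{2s-1}(\cos\theta_j-r)\ge0.$$
Consider the convex 1-Lipschitz cost
$$f_t(z)=\max\{\langle g,z-u_t'\rangle,\ \langle g',z-u_t'\rangle\}.$$
Both pieces are active at $u_t'$, and the first is active at $u_t$. Hence $g\in\partial f_t(u_t)$ and $g'\in\partial f_t(u'_t)$, so this one cost produces both steps. Because the mechanism is passive, the output laws of $u$ and $u'$ are within distance $\tau$.

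**Most paths are slow.** Draw $b$ uniformly from $\{\pm1\}^{J\times D}$, and give all $k$ rounds of $(j,l)$ the sign $b_{jl}$. Each real coordinate of a late step is a sum of $J$ independent symmetric terms of size at most $2k/\sqrt N$. By Hoeffding's inequality, its absolute value exceeds $1/(2\sqrt d)$ with probability at most
$$2\exp\Big(-\frac N{32dk^2J}\Big)\le2\exp\Big(-\frac{\sqrt N}{6dk^2}\Big)\le2T^{-3}.$$
So with probability at least $1/2$, all late steps have length at most $1/2$.

In that event, flip the $k$ signs of $(j,l)$ one at a time. Each late step changes by at most $4k/\sqrt N\le1/2$ in total, so all the intermediate paths are slow. The output law therefore moves by at most $k\tau\le1/2$.

**Reconstruction.** Let $Q_b$ be the law of the last $N$ outputs. If the path of $b$ is not slow, let $Q_b$ instead be the point mass on its last $N$ positions. The expected distance required in Lemma 2 is at most $3/4$. Take
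$$a_{jl}(s)=k\zeta_j^se_l,\qquad\psi_{jl}(s)=N^{-1/2}e^{\mathrm i\theta_js}e_l,\qquad 1\le s\le N.$$
The $\psi_{jl}$ are orthonormal, and $\langle a_{jl},\psi_{jl}\rangle\ge k\sqrt N/2$. Lemma 2 gives $N\mathcal E^2\ge JDk^2N/16$, that is, $\mathcal E\ge\frac k4\sqrt{JD}$. ∎

The condition $d\ge2$ is necessary. On the line, (1) places $\Delta_t$ between $0$ and $\Delta_{t-1}$ after the changed round. The sequence of steps $u_t-u_{t-1}$ then has $\ell_1$-sensitivity at most $2\lambda$, and a tree counter tracks its sums with logarithmic error.

## 5 Mechanisms with Few Copies of the Learner

We now allow a mechanism to interfere with the learner, and we count the copies that it runs.

**Definition 3 ($m$-copy mechanism).** The mechanism has $m$ registers, initially equal to $u_0$. In round $t$ it does the following.

1. It applies $P_t$ to every register, obtaining $v_t^1,\dots,v_t^m$.
2. It outputs $y_t=v_t^{o_t}+\xi_t$.
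3. It stores $v_t^{\pi_t(j)}+w_t^j$ in register $j$, for each $j$.

The indices $o_t$ and $\pi_t(j)$ are fixed in advance. The noise vectors $(\xi_t,w_t^j)$ have an arbitrary joint law that does not depend on the costs.

Replay is an $\ell$-copy mechanism. Output perturbation is the case $m=1$, $w=0$. *Gradient perturbation* is the case $m=1$, $\xi_t=w_t$, in which $y_t=P_t(y_{t-1})+w_t$. It includes noisy gradient descent and, for unconstrained problems, DP-FTRL and its matrix factorization variants [KMS+21, KMC+23].

### 5.1 Noise Inside the Learner Causes Drift

Tracing an output $y_{t^*}$ back through the registers gives its *lineage*, which consists of one register at each round $t\le t^*$. Dropping the register indices, along a lineage we have
$$v_1=P_1(u_0),\qquad v_{t+1}=P_{t+1}(v_t+w_t),\qquad y_{t^*}=v_{t^*}+\xi_{t^*}.$$
The *correction* at round $t$ is $v_t$ minus the point to which $P_t$ was applied. For an interval $I\subseteq[1,t^*-1]$, put $W(I)=\sum_{t\in I}w_t$. Let $N(r)$ be the largest number of disjoint intervals with $\|W(I)\|\ge r$. For an interval $K$, let
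$$V(K)=\max\sum_I\min\{\|W(I)\|,1\}^2,$$
where the maximum is over families of disjoint subintervals of $K$.

In the lower bounds of this section we may assume $d=2$, by using costs that depend on only two coordinates. We write $B=\max\{1,\mathcal E\}$. Lemma 2, applied to a single sign, shows that $\mathcal E\ge1/2$ for every $(0,\frac12)$-private mechanism. Hence $B\le2\mathcal E$ for such mechanisms.

The next lemma says that an accurate mechanism can inject little noise into a lineage, even if it later subtracts that noise. The reason is that the walls of a narrow cone convert sideways motion into motion along the axis.

**Lemma 4 (Drift).** *Fix a lineage of an $m$-copy mechanism for the standard system.*

*(a) For $0<r\le1\le R$ there is a random variable $A\ge0$ with $\mathbb EA\le8B$, such that $A\le R$ implies $N(r)\le44RA/r^2$.*

*(b) With probability at least $0.99$, we have $V([1,t^*-1])\le C_1B^2\ell^2$, where $C_1$ is an absolute constant.*

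*Proof.* (a) Let $\phi$ be the acute angle with $\tan\phi=r/(10R)$, so that $\sin\phi\ge r/(11R)$. Define
$$f^\pm(z)=\max\{0,\ |z_2|\cos\phi\mp z_1\sin\phi\}.$$
Run the mechanism three times with the same noise: with all costs equal to $f^+$, with all equal to $f^-$, and with all equal to zero. In each case the true trajectory stays at $0$.

A correction is the negative of a subgradient at $v_t^\pm$. So its first coordinate is $\pm\gamma_t^\pm\sin\phi$ for some $\gamma_t^\pm\in[0,1]$, and its second coordinate has absolute value at most $\gamma_t^\pm$. Moreover, $\gamma_t^\pm=1$ whenever $f^\pm(v_t^\pm)>0$.

Put $A^\pm=\sin\phi\sum_{t\le t^*}\gamma_t^\pm$. This is the distance between the first coordinates of $y_{t^*}$ under $f^\pm$ and under zero costs. Hence $\mathbb EA^\pm\le2B$.

Suppose that $A^++A^-\le R$. Let $I=[p,q-1]$ satisfy $|W(I)_2|\ge r/\sqrt2$. We claim that
$$\sum_{t=p}^q(\gamma_t^++\gamma_t^-)\ge r/2.\tag{5}$$
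If not, then $f^+(v_t^+)=f^-(v_t^-)=0$ for $t\in\{p,q\}$. The equation for $f^-$ gives $v^-_{t,1}\le0$. Since $v^+_{t,1}-v^-_{t,1}\le A^++A^-$, we get $v_{t,1}^+\le R$. The equation for $f^+$ then gives $|v_{t,2}^+|\le R\tan\phi=r/10$. Now $W(I)$ equals $v_q^+-v_p^+$ minus the corrections at rounds $p+1,\dots,q$. So $|W(I)_2|<r/5+r/2<r/\sqrt2$, a contradiction.

For disjoint intervals $I$, each round lies in at most two of the ranges $[p,q]$. By (5), the number of such intervals is at most
$$\frac{4(A^++A^-)}{r\sin\phi}\le\frac{44R(A^++A^-)}{r^2}.$$
Repeat the argument with the coordinates exchanged, and let $A$ be the sum of the four variables. A vector of norm at least $r$ has a coordinate of size at least $r/\sqrt2$, so (a) follows.

(b) Apply (a) with $R=800B\ell$ and $r_j=2^{-j}$ for $0\le j<\ell$, obtaining variables $A_j$. By Markov's inequality, $\sum_jA_j\le R$ with probability at least $0.99$. In this event, group the intervals of any disjoint family by the size of $W(I)$. Since $r_{\ell-1}\le2/T$, we obtain
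$$V([1,t^*-1])\le\sum_j4r_j^2N(r_j)+T(2/T)^2\le177R^2.\qquad∎$$

**Theorem 7 (Gradient Perturbation).** *Let $d\ge2$. Every $(0,\frac12)$-private gradient perturbation mechanism for the standard system has $\mathcal E\ge c\sqrt T$, whatever the joint law of its noise.*

*Proof.* Fix $t$, take $f_t(z)=\mp z_1$, and let all other costs be zero. Then $y_t-y_{t-1}=\pm e_1+w_t$, and its first coordinate reveals the sign whenever $\|w_t\|<1$. Privacy therefore forces $\Pr[\|w_t\|\ge1]\ge1/4$.

Apply Lemma 4(a) to the lineage of $y_T$, with $r=1$ and $R=80B$. With probability at least $0.9$, at most $44R^2$ rounds $t<T$ have $\|w_t\|\ge1$. Taking expectations gives $(T-1)/4\le44R^2+(T-1)/10$. ∎

Independent Gaussian noise attains this order, by the proofs of Theorems 1 and 2 with $t^-=t-1$.

### 5.2 Removing One Copy

Let $K$ be an interval of rounds ending at $t^*$. For each $s\in K$, count the registers at round $s$ that lie on the lineage of some output $y_t$ with $s\le t\le t^*$. The *width* of $K$ is the largest of these counts. Every nonempty interval has width between $1$ and $m$.

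By Lemma 4, the lineage of $y_{t^*}$ is almost free of noise during some long window. There it can carry a secret bit, so the mechanism can seldom base an output on it. This yields a subinterval of smaller width.

**Lemma 5 (Width Reduction).** *Consider a $(0,\frac12)$-private $m$-copy mechanism for the standard system with $d\ge2$. Put $n=\lceil6400B^2\rceil$ and $g=3n$. There is $M\le CB^4\ell^2$ such that every interval $K$ with $|K|\ge M(g+1)$ contains an interval of smaller width and of length at least $|K|/M$.*

*Proof.* Call the lineage of $y_{t^*}$ the *main lineage*. The symbols $v_t$, $W$ and $V$ refer to it. Put
$$\kappa=240^{-2},\qquad n_1=\lceil100\,C_1B^2\ell^2/\kappa\rceil,\qquad M=4n_1(2n+1),\qquad h=\lceil|K|/M\rceil\ge g+1.$$

**Step 1: a quiet window.** The interval $K\setminus\{t^*\}$ contains $n_1$ disjoint windows of length $(2n+1)h$. The function $V$ is superadditive. So in the event of Lemma 4(b), at most $n_1/100$ of these windows have $V>\kappa$. Hence some fixed window $K'$ satisfies $\Pr[V(K')\le\kappa]\ge0.98$. When $V(K')\le\kappa$, every disjoint family of subintervals of $K'$ has $\sum_I\|W(I)\|^2\le\kappa$.

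Cut $K'$ into pieces of length $h$. These are an initial piece followed by $n$ pairs, each consisting of a *turn* and then a *station*.

Suppose that some station contains no output whose lineage meets the main lineage inside that station. At every round of this station, the main register counts towards the width of $K$ but not towards the width of the station. Every register that counts for the station also counts for $K$. The station is then the required interval.

We may therefore assume that each station $j$ contains an output $y_{t_j}$ whose lineage meets the main lineage there. The two lineages then coincide at all earlier rounds. We show that this contradicts privacy.

**Step 2: resetting the main lineage.** Let the *reference sequence* have cost $\|z\|$ in the first $g$ rounds of $K'$, and zero cost in all other rounds. Its true trajectory is $0$. Let $\mathcal G$ be the event that $V(K')\le\kappa$ and that $v_t=0$ at the last of these $g$ rounds.

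Suppose that $V(K')\le\kappa$. If $v_t$ reaches $0$ during these rounds, it stays there until they end. Otherwise $\|v_t\|$ falls by at least $1-\sqrt\kappa$ from each of these rounds to the next. The sum of the corrections then has norm at least
$$(g-1)(1-\sqrt\kappa)-1-\sqrt\kappa\ge g/2.$$
This sum is the difference between $y_{t^*}$ under the reference sequence and under zero costs, so its expected norm is at most $2B$. By Markov's inequality, $\Pr[\mathcal G]\ge0.98-4B/g\ge0.97$. Note that $\mathcal G$ depends only on the noise.

**Step 3: two neighboring sequences.** Let $\bar e_j=e_1$ for even $j$ and $\bar e_j=e_2$ for odd $j$. Put $s_0=1$, and let $s_1,\dots,s_n$ be signs to be chosen later. With $\theta=\pi/(2g)$, define unit vectors $\varphi_0=e_1$ and
$$\varphi_{(j-1)g+r}=\cos(r\theta)\,s_{j-1}\bar e_{j-1}+\sin(r\theta)\,s_j\bar e_j\qquad(1\le j\le n,\ 1\le r\le g).\tag{6}$$
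Consecutive vectors make an angle $\theta$, and $\varphi_{jg}=s_j\bar e_j$.

For $b\in\{\pm1\}$, obtain $F_b$ from the reference sequence by two changes.

- In the round after the reset, use the cost $-bz_1$.
- In the $r$-th round of turn $j$, for $r\le g$, use the distance to the line spanned by $\varphi_{(j-1)g+r}$. We call these the *line rounds*.

The sequences $F_1$ and $F_{-1}$ are neighbors.

Let $\omega_0$ be the total noise added to the main lineage between the end of the reset and the first line round. For $1\le k<ng$, let $\omega_k$ be the total noise added between line rounds $k$ and $k+1$. These are the sums $W(I)$ over consecutive subintervals of $K'$.

We claim that, on $\mathcal G$, the $k$-th line round produces the point $a_k\varphi_k$, where
$$a_0=b,\qquad a_{k+1}=a_k\cos\theta+\langle\omega_k,\varphi_{k+1}\rangle.\tag{7}$$
Indeed, by induction the input to line round $k+1$ is $a_k\varphi_k+\omega_k$. By Cauchy–Schwarz, $|a_k|\le1+\sqrt{ng\kappa}$. Since $\theta\sqrt{ng}<1$, the distance from this input to the next line is at most $|a_k|\theta+\|\omega_k\|\le\theta+2\sqrt\kappa<1$. At such points the proximal map of the distance function is the orthogonal projection onto the line. This proves (7).

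**Step 4: the bit survives.** Solving (7) gives $a_{jg}=b\cos^{jg}\theta+X_j$, where
$$X_j=\sum_{k<jg}(\cos\theta)^{jg-1-k}\langle\omega_k,\varphi_{k+1}\rangle.$$
Also $\cos^{jg}\theta\ge1-ng\theta^2/2\ge1/2$.

Let $\Omega_i$ be the largest norm of an initial partial sum of $\omega_{(i-1)g},\dots,\omega_{ig-1}$. On $\mathcal G$ we have $\sum_i\Omega_i^2\le\kappa$. Substituting (6) gives
$$X_j=\sum_{i\le j}\big(s_{i-1}X'_{ji}+s_iX''_{ji}\big),$$
with coefficients that do not depend on the signs. Each coefficient is a weighted sum of one coordinate of $\omega_{(i-1)g},\dots,\omega_{ig-1}$. The weights are products of two monotone sequences in $[0,1]$, so they are at most 1 and have total variation at most 2. Summation by parts gives $|X'_{ji}|,|X''_{ji}|\le3\Omega_i$. Hence, for independent uniform signs, on $\mathcal G$,
$$\mathbb E_s|X_j|\le6\sqrt\kappa=1/40.\tag{8}$$

**Step 5: the outputs reveal the bit.** The lineage of $y_{t_j}$ agrees with the main lineage through line round $jg$, and all costs from then until $t_j$ are zero. So on $\mathcal G$, under $F_b$,
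$$y_{t_j}=a_{jg}\,s_j\bar e_j+\chi_j,$$
where $\chi_j$ is a fixed sum of noise vectors. It depends neither on $b$ nor on the signs.

Under the reference sequence, on $\mathcal G$, the same output equals $W(I)+\chi_j$ for some $I\subseteq K'$. The true state there is $0$. Accuracy therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\chi_j\|^2\big]\le(B+1)^2\le4B^2.\tag{9}$$

Define the statistic $S=\frac1n\sum_js_j\langle y_{t_j},\bar e_j\rangle$, and put $\mu=\frac1n\sum_j\cos^{jg}\theta\ge\frac12$. On $\mathcal G$,
$$S-b\mu=\frac1n\sum_jX_j+\frac1n\sum_js_j\langle\chi_j,\bar e_j\rangle,$$
and the right side does not depend on $b$. Averaging over the noise and the signs, (8) and (9) give
$$\mathbb E\big[\mathbf 1_{\mathcal G}|S-b\mu|\big]\le\frac1{40}+\frac{2B}{\sqrt n}\le\frac1{20}.$$
Fix signs for which this bound holds. By Markov's inequality, $bS>0$ with probability at least $0.97-0.1=0.87$ under each $F_b$. The two output laws are then at distance at least $0.74$, which contradicts privacy. ∎

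### 5.3 The Optimal Exponent

**Theorem 8 (Copies versus Error).** *Let $d\ge2$ and $m\ge1$. Every $(0,\frac12)$-private $m$-copy mechanism for the standard system has*
$$\mathcal E\ge c\,\frac{T^{1/(4m+2)}}{\sqrt\ell}.$$
*Conversely, every system satisfying (1) and (3) has a $\rho$-zCDP $m$-copy mechanism with*
$$\mathcal E\le3m\lambda\sqrt{d/\rho}\;T^{1/(4m+2)}.$$

*Proof.* **Lower bound.** If $T\ge M^m(g+1)$, we can apply Lemma 5 $m$ times, starting from $[1,T]$. This produces a nonempty interval of width zero, which is impossible. Hence
$$T<M^m(g+1)\le\big(CB\sqrt\ell\big)^{4m+2}.$$
The bound follows because $B\le2\mathcal E$.

**Construction.** Put $q=\lceil T^{1/(2m+1)}\rceil$ and $\sigma^2=m\lambda^2/\rho$. We define procedures $\mathcal M_j$ recursively. The procedure $\mathcal M_j$ uses registers $1,\dots,j$ and handles $q^{2j+1}$ rounds from a published starting point.

It divides its rounds into $q$ equal segments. Register $j$ runs through each segment without noise. At the end of a segment it receives $N(0,\sigma^2I)$ noise, and the result is published as the start of the next segment. Within a segment, the procedure acts as follows.

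- If $j=1$, it outputs the register plus the noise of Lemma 3, with horizon $q^2$ and $s^2=3\sigma^2$.
- If $j>1$, it divides the segment into $q$ blocks and runs $\mathcal M_{j-1}$ on each. The first block starts from the start of the segment. Each later block starts from a published point, equal to the current value of register $j$ plus $N(0,q\sigma^2I)$ noise.

We run $\mathcal M_m$ from $u_0$ and stop after $T$ rounds. This is an $m$-copy mechanism.

**Privacy.** Given the published starting points, changing one cost affects only one segment at each level. In Fact 1, the end of that segment contributes at most $\lambda^2/(2\sigma^2)$. Its block starts contribute at most the same amount in total. At level 1, Lemma 3 gives the same bound for its outputs. The sum over all levels is at most $m\lambda^2/\sigma^2=\rho$.

**Utility.** The updates never increase the distance to the true trajectory, and each independent noise vector adds its own second moment to the squared error. Each level therefore adds at most $4qd\sigma^2$. So $\mathcal E^2\le4m^2qd\lambda^2/\rho$, and $q\le2T^{1/(2m+1)}$ completes the proof. ∎

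In particular, an $m$-copy mechanism with error $\log^{O(1)}T$ must have $m=\Omega(\log T/\log\log T)$.

## 6 Discussion

### 6.1 Application to Elo Ratings

Replay is not tied to the Euclidean norm. As an example, let $u\in\mathbb R^d$ hold the ratings of $d$ players. A game between players $i$ and $j$ with outcome $o\in[0,1]$ applies the map
$$P(u)=u+\eta\Big(o-\frac1{1+e^{u_j-u_i}}\Big)(e_i-e_j),\qquad0<\eta\le4.$$
Neighboring histories may differ in both the players and the outcome of one game.

**Theorem 9 (Private Elo).** *All ratings can be published after each of $T$ games with $(\epsilon,0)$-privacy so that, with probability at least $1-\beta$, every published rating is within $\frac{4\eta\ell^2}\epsilon\ln\frac{dT}\beta$ of the true one.*

*Proof.* The Jacobian of $P$ is $I-p(e_i-e_j)(e_i-e_j)^{\mathsf T}$ with $0\le p\le\eta/4\le1$. This matrix is doubly stochastic, so $P$ is nonexpansive in both $\ell_1$ and $\ell_\infty$. Condition (3) holds in $\ell_1$ with $\lambda=4\eta$.

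Run Replay with independent Laplace noise of scale $4\eta\ell/\epsilon$ in each coordinate. As in Theorem 1, one game changes at most $\ell$ conditional means, which gives $(\epsilon,0)$-privacy. By (4), $\|y_t-u_t\|_\infty\le\ell\max_s\|Z_s\|_\infty$. A union bound over the $dT$ Laplace variables completes the proof. ∎

### 6.2 Scope of the Lower Bounds

Theorem 5 holds for all mechanisms, and Theorem 6 holds for all passive mechanisms. Under zCDP both are tight in $d$, $\rho$ and $T$ in the stated ranges. Under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon\le1/4$, they leave a factor $\sqrt{\log(1/\delta)}$.

Theorem 8 concerns the model of Definition 3. It does not cover mechanisms that average their registers or choose their schedule adaptively.

For GIGA, the hard instances of Sections 4 and 5 have step size equal to the inverse of the smoothness constant. With much smaller steps, simpler mechanisms may do better.

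## 7 Conclusions

We determined how accurately the iterates of IGD and GIGA can be published under differential privacy. The factor $\sqrt T$ of [JKT12] can be replaced by $\log T$, and this is optimal. No processing of the true iterates and no correlation of gradient noise achieves this rate. With $m$ perturbed copies of the learner, the optimal exponent of $T$ is $1/(4m+2)$.

Two questions remain open. The factorization mechanism for counting [HUU23] has leading factor $(\ln T)/\pi$ where Replay has $\log_2T$, and we do not know whether that constant is attainable for nonlinear updates. We also do not know whether Theorem 8 extends to arbitrary mechanisms that evaluate each update map at only $m$ points.

## References

- [AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620.
- [AKST23] N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534.
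- [BC17] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DN03] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DY08] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
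- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML 2016.
- [HUU23] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023; arXiv:2211.05006.
- [JKT12] P. Jain, P. Kothari, A. Thakurta. Differentially private online learning. COLT 2012; arXiv:1109.0105.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [KMC+23] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. arXiv:2302.01463.
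- [KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
- [KNJ17] S. Kasiviswanathan, K. Nissim, H. Jin. Private incremental regression. arXiv:1701.01093.
- [LeN15] J. Le Ny. Privacy-preserving nonlinear observer design using contraction analysis. arXiv:1507.02250.
- [LP14] J. Le Ny, G. Pappas. Differentially private filtering. IEEE Trans. Automatic Control, 2014; arXiv:1207.4305.
- [P+25] K. Pillutla et al. Correlated noise mechanisms for differentially private learning. arXiv:2506.08201.
- [TS13] A. Thakurta, A. Smith. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. NeurIPS 2013.
- [WGRS22] L. Watson, A. Ghosh, B. Rozemberczki, R. Sarkar. Continual and sliding window release for private empirical risk minimization. arXiv:2203.03594.
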